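\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\LR}{\mathcal L_{\mathsf R}}
\newcommand{\LC}{\mathcal L_{\mathsf C}}
\newcommand{\os}{\odot^{\mathcal S}}
\newcommand{\oo}{\mathsf o}
\newcommand{\so}{\mathsf s}
\newcommand{\nn}{\mathsf n}
\newcommand{\Val}{\mathbf{Value}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\flag}{\mathrm{flag}}

\title{Obligation and Compliance under One Value Function:\\ Completeness for a Stit Logic of Responsibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ram\'irez Abarca proved completeness for a variant of intentional epistemic act-utilitarian stit theory (IEAUST) in which objective and subjective obligations come from two independent value functions. The intended case of one value function was left open. I solve the problem for a richer language, with constants saying that an agent's action is objectively or subjectively optimal. The resulting system is sound and strongly complete for smooth models, those in which every non-optimal action is dominated by an optimal one, and it is complete for finite models. It has no finite axiomatization. For the original language, the same construction shows that Ram\'irez Abarca's full system is strongly complete, even with $0$ and $1$ as the only utilities. With the constants, two utilities suffice for two or more agents, whereas one agent requires exactly three. For each fixed set of agents, both logics have an NEXPTIME-complete satisfiability problem.
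\end{abstract}

\section{Introduction}

Conduct can be judged by two standards. One may ask what was best given the facts, and one may ask what was best given what the agent knew. The answers often differ, and blame depends on both.

Suppose, in the style of Jackson's example \cite{jackson}, that you sit on a board reviewing a physician's decision. Her patient had one of two infections, and she could not tell which. For each infection there was a drug that cures it and is fatal in the other case. She prescribed a third drug, which gives partial relief in both cases. Her action was not objectively optimal, but it was subjectively optimal: no alternative was at least as good in every case she considered possible. You reach both verdicts from a single ranking of the patient's outcomes. So the two standards cannot be wholly independent. Which laws connect them?

The question has a precise form in \emph{intentional epistemic act-utilitarian stit theory} (IEAUST), the logic of responsibility of Ram\'irez Abarca \cite{ra23}. His proof system $\Lambda_R$ has one schema connecting the two standards, $(ConSO)$, which says that subjective and objective obligations never contradict each other. He proves that $\Lambda_R$ is sound and leaves its completeness open. His main theorem is that $\Lambda_R$ \emph{without} $(ConSO)$ is sound and complete for models with \emph{two} unrelated value functions. Decidability and complexity are also left open.

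The goal of this paper is to find the laws that hold with one value function. To do so, I add constants for \emph{compliance}, which say that the action an agent performs is objectively or subjectively optimal. I work with \emph{smooth} models, where, for each standard, every non-optimal action is dominated by an optimal one. These include all the finite-choice models on which \cite{ra23} defines its semantics. The results are as follows.
\begin{itemize}
\item[--] \textbf{Obligation.} $\Lambda_R$ is strongly complete for smooth models with one value function, and complete for finite ones. This holds already for games of incomplete information with a common payoff of $0$ or $1$ (Theorem~\ref{thm:R}).
\item[--] \textbf{Compliance.} The language with the constants has an explicit axiomatization that is strongly complete for smooth models and complete for finite ones. Two utilities suffice if there are at least two agents, and one agent needs exactly three (Theorem~\ref{thm:C}). This logic is not finitely axiomatizable (Theorem~\ref{thm:nfa}).
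\item[--] \textbf{Complexity.} For a fixed set of agents, satisfiability over smooth models is NEXPTIME-complete in both languages (Theorem~\ref{thm:nexp}).
\end{itemize}

The paper proceeds as follows.
\begin{itemize}
\item Section~\ref{sec:informal} explains the laws of compliance informally.
\item Section~\ref{sec:logic} gives the syntax and semantics.
\item Section~\ref{sec:ax} presents the proof systems and the theorems, whose proofs are in Appendix~\ref{app}.
\end{itemize}

\section{Two Kinds of Compliance}\label{sec:informal}

Picture an agent's decision as a table. The rows are the moments that she cannot tell apart, and the columns are the things that she can knowingly do. Each cell holds one or more actions. Objective optimality compares the actions within a row. Subjective optimality compares whole columns, row by row.

Suppose that a column $c$ is strictly dominated by a subjectively optimal column $c'$. Since both comparisons use the same values, two things follow.
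\begin{enumerate}
\item \textbf{\emph{Strictness}}: in some row, $c$ holds an action that is not objectively optimal. Hence an agent who knows that she complies objectively also complies subjectively.
\item \textbf{\emph{Domination}}: in every row where $c$ holds an objectively optimal action, the actions of $c'$ are objectively optimal. Hence a \emph{single} subjectively optimal column matches all the objective successes of $c$.
\end{enumerate}

Schema $(ConSO)$ records the second fact for one row at a time. I show that nothing more is visible to the ought operators. The compliance constants also detect that one column serves many rows at once, and no finite list of axioms covers every number of rows.

The main task is to prove that there are no further laws. Given a pattern of optimal actions, one must find a value function that produces it for both standards and for all agents simultaneously. This function has to create ties, because an objectively optimal action in a dominated column is tied with the actions that dominate it. It also has to create incomparabilities, so that the subjectively optimal columns stay undominated. Proposition~\ref{prop:rep} does both, after copying moments and actions.

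\section{A Logic of Compliance}\label{sec:logic}

\subsection{Syntax \& Semantics}

\begin{definition}[Languages]
Fix a finite non-empty set $Ags$ of agents and a countably infinite set of variables $p$. The language $\LC$ is given by
\[
\varphi::=p\mid \oo_\alpha\mid\so_\alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box\varphi\mid[\alpha]\varphi\mid K_\alpha\varphi\mid I_\alpha\varphi\mid\odot_\alpha\varphi\mid\os_\alpha\varphi,
\]
where $\alpha\in Ags$. The language $\LR$ of \cite{ra23} is the fragment without $\oo_\alpha$ and $\so_\alpha$. The duals of $\Box$ and $K_\alpha$ are written $\Diamond$ and $\hat K_\alpha$.
\end{definition}

The six operators express historical necessity, agency, knowledge, intention, objective obligation and subjective obligation. The constants $\oo_\alpha$ and $\so_\alpha$ express objective and subjective compliance. The models are those of \cite{ra23}.

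\begin{definition}[\emph{Kiobt}-models]
A \emph{kiobt}-model has the following components.
\begin{itemize}
\item A non-empty set of \emph{moments}, strictly partially ordered without backward branching. Maximal chains are \emph{histories}, and $H_m$ is the set of histories through $m$. An \emph{index} is a pair $\langle m,h\rangle$ with $h\in H_m$.
\item For each $\alpha$ and $m$, a partition of $H_m$ into \emph{$\alpha$-actions}. Histories that share a moment after $m$ lie in the same action. Any selection of one action per agent at $m$ has non-empty intersection.
\item For each $\alpha$, an equivalence relation $\sim_\alpha$ on indices, whose classes I call \emph{$\alpha$-columns}. Indices at $m$ whose histories lie in one $\alpha$-action are related. If some index at $m$ is related to an index at $m'$, then every index at $m$ is related to an index at $m'$. The indices at all such $m'$ form $\alpha$'s (\emph{ex ante}) \emph{information set} at $m$.
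\item For each $\alpha$, a topology on each of $\alpha$'s information sets, in which any two non-empty open sets meet.
\item One function $\Val$ from histories to real numbers, and a valuation assigning a set of indices to each variable.
\end{itemize}
The model is \emph{finite-choice} if all the partitions into actions are finite. It is \emph{finite} if it has finitely many moments.
\end{definition}

A \emph{state} for $\alpha$ at $m$ is an intersection of one action of each other agent. If there is no other agent, the only state is $H_m$. For sets of histories, $X\le X'$ means that $\Val(h)\le\Val(h')$ for all $h\in X$ and $h'\in X'$. For an $\alpha$-action $L$ at $m$, let $[L]^{m'}_\alpha$ be the set of $h'\in H_{m'}$ such that $\langle m',h'\rangle\sim_\alpha\langle m,h\rangle$ for some $h\in L$. For $\alpha$-actions $L,L'$ at $m$, put
\begin{itemize}
\item $L\preceq L'$ iff $L\cap Y\le L'\cap Y$ for every state $Y$ for $\alpha$ at $m$;
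\item $L\preceq_s L'$ iff $[L]^{m'}_\alpha\cap Y\le[L']^{m'}_\alpha\cap Y$ for every moment $m'$ of $\alpha$'s information set and every state $Y$ for $\alpha$ at $m'$.
\end{itemize}
Write $L\prec L'$ if $L\preceq L'$ and $L'\not\preceq L$, and define $\prec_s$ likewise. An action $L$ is \emph{optimal} if there is no $L'$ with $L\prec L'$. It is \emph{subjectively optimal} if there is no $L'$ with $L\prec_s L'$.

A model is \emph{smooth} if every non-optimal action is $\prec$-below an optimal one, and the same holds for $\prec_s$ and subjective optimality. Both relations are strict partial orders, so finite-choice models are smooth.

\begin{definition}[Evaluation rules]
At an index $\langle m,h\rangle$ of a smooth model, variables and Boolean connectives are evaluated as usual, and
\begin{itemize}
\item $\Box\varphi$, $[\alpha]\varphi$ and $K_\alpha\varphi$ hold iff $\varphi$ holds throughout, respectively, the moment, the $\alpha$-action and the $\alpha$-column of $\langle m,h\rangle$;
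\item $I_\alpha\varphi$ holds iff $\varphi$ holds throughout some non-empty open subset of $\alpha$'s information set;
\item $\odot_\alpha\varphi$ holds iff $\varphi$ holds throughout every optimal $\alpha$-action at $m$;
\item $\os_\alpha\varphi$ holds iff $\varphi$ holds throughout the column of every subjectively optimal $\alpha$-action at $m$;
\item $\oo_\alpha$, resp.\ $\so_\alpha$, holds iff the $\alpha$-action at $m$ containing $h$ is optimal, resp.\ subjectively optimal.
\end{itemize}
\end{definition}

Two comments relate these rules to earlier ones. First, the displayed rule for $I_\alpha$ in \cite{ra23} omits the word `non-empty'. The text there takes intentions to be non-empty open sets, and the $\mathbf D$ schema requires this reading.

Secondly, for infinite choice, \cite{ra23} defers to the general rules of \cite{ab19}. Under these, $\odot_\alpha\varphi$ holds iff each action that does not guarantee $\varphi$ is strictly below some $L'$ such that $L'$ and every $L''\succeq L'$ guarantee $\varphi$. The rule for $\os_\alpha$ is analogous. On smooth models these rules agree with the ones above, because an optimal action is strictly below nothing and everything weakly above it is optimal.

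\subsection{Game Models}

Completeness will hold for a narrow and familiar class of models.

\begin{definition}[Game models]\label{def:game}
A \emph{game} has a non-empty set of \emph{situations} and a non-empty set of \emph{chance moves}. Each agent has a partition of the situations into \emph{blocks}, and a non-empty set of \emph{moves} for each block. A \emph{play} at a situation $m$ consists of $m$, one move for each agent from her block at $m$, and a chance move. A common payoff function $\Val$ assigns a real number to each play.

Take the situations and the plays as moments, with each situation preceding exactly its own plays. Histories then correspond to plays. At a situation, the $\alpha$-actions group the plays by $\alpha$'s move. Two indices at situations are $\sim_\alpha$-related iff they have the same $\alpha$-block and the same $\alpha$-move. The single index at a terminal moment forms its own column and information set.

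A \emph{game model} is a \emph{kiobt}-model obtained by adding topologies and a valuation to this structure. It is \emph{deterministic} if there is only one chance move, and \emph{binary} if all its values lie in $\{0,1\}$.
\end{definition}

In a game model, then, each agent knows which move she makes.

\section{Axiomatization}\label{sec:ax}

I consider two systems: the system of \cite{ra23} for $\LR$, and a new one for $\LC$.

\begin{definition}[Proof system $\Lambda_R$ \cite{ra23}]
The axioms are the propositional tautologies, the $\mathbf{S5}$ schemata for $\Box$, $[\alpha]$ and $K_\alpha$, the $\mathbf{KD}$ schemata for $I_\alpha$, the $\mathbf K$ schema for $\odot_\alpha$ and $\os_\alpha$, and the following, where the agents in $(IA)$ are distinct:
\[
\begin{array}{llll}
(SET)&\Box\varphi\to[\alpha]\varphi &(IA)&\bigwedge_i\Diamond[\alpha_i]\varphi_i\to\Diamond\bigwedge_i[\alpha_i]\varphi_i\\
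(OAC)&K_\alpha\varphi\to[\alpha]\varphi &(\textit{Unif-H})&\Diamond K_\alpha\varphi\to K_\alpha\Diamond\varphi\\
(A2)&\Box\varphi\to\odot_\alpha\varphi &(SuN)&K_\alpha\Box\varphi\to\os_\alpha\varphi\\
(A3)&\odot_\alpha\varphi\to\Box\odot_\alpha\varphi &(s.Cl)&\os_\alpha\varphi\to K_\alpha\Box\os_\alpha\varphi\\
(A4)&\odot_\alpha\varphi\to\odot_\alpha[\alpha]\varphi &(A6)&\os_\alpha\varphi\to\os_\alpha K_\alpha\varphi\\
(Oic)&\odot_\alpha\varphi\to\Diamond[\alpha]\varphi &(s.Oic)&\os_\alpha\varphi\to\Diamond K_\alpha\varphi\\
(InN)&\Box K_\alpha\varphi\to I_\alpha\varphi &(KI)&I_\alpha\varphi\to\Box K_\alpha I_\alpha\varphi\\
(ConSO)&\os_\alpha\varphi\to\neg\odot_\alpha\neg\varphi.
\end{array}
\]
The rules are Modus Ponens, Substitution for variables, and Necessitation for each operator.
\end{definition}

\begin{definition}[Proof system $\Lambda_C$]
$\Lambda_C$ is $\Lambda_R$, taken over $\LC$, together with
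\[
\begin{array}{ll}
(\textit{DfO})&\odot_\alpha\varphi\leftrightarrow\Box(\oo_\alpha\to\varphi)\\
(\textit{DfS})&\os_\alpha\varphi\leftrightarrow K_\alpha\Box(\so_\alpha\to\varphi)\\
(Str)&K_\alpha\oo_\alpha\to\so_\alpha\\
(Dom_n)&\theta\to\Diamond(\so_\alpha\wedge\theta)\qquad\text{for each }n\ge0,
\end{array}
\]
where $\theta$ is any formula of the form
$K_\alpha(\Box\psi\to\oo_\alpha)\wedge\bigwedge_{i=1}^n\hat K_\alpha(\oo_\alpha\wedge\Box\varphi_i)$.
\end{definition}

The first two schemata are reductions in the manner of Anderson \cite{anderson}. The last two express strictness and domination. A set of formulas is \emph{consistent} if no conjunction of finitely many of its members is refutable. \emph{Strong} completeness means that every consistent set is satisfiable.

\begin{theorem}[Soundness \& Completeness of $\Lambda_R$]\label{thm:R}
$\Lambda_R$ is sound for smooth \emph{kiobt}-models. Every $\Lambda_R$-consistent set of $\LR$-formulas is satisfiable in a smooth binary game model. The model can be taken finite if the set is finite, and also deterministic if $|Ags|\ge2$.
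\end{theorem}

In particular, $\Lambda_R$ is complete for finite-choice \emph{kiobt}-models, and it is strongly complete for all \emph{kiobt}-models under the general evaluation rules. This answers the question of \cite{ra23} on either reading. Infinite choice cannot be avoided in the strong version: the set $\{\Diamond[\alpha](p_i\wedge\bigwedge_{j<i}\neg p_j): i\in\mathbb N\}$ is consistent and forces infinitely many actions.

\begin{theorem}[Soundness \& Completeness of $\Lambda_C$]\label{thm:C}
$\Lambda_C$ is sound for smooth \emph{kiobt}-models. Every $\Lambda_C$-consistent set is satisfiable in a smooth game model, which can be taken finite if the set is finite. Moreover:
\begin{enumerate}
\item[(a)] If $|Ags|\ge2$, the model can be taken binary and deterministic.
\item[(b)] If $|Ags|=1$, its values can be taken in $\{0,1,2\}$, and some consistent formula has no smooth model with fewer than three values.
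\end{enumerate}
\end{theorem}

Thus $\Lambda_C$ is conservative over $\Lambda_R$. Its infinite list of schemata cannot be replaced by a finite one.

\begin{theorem}[No finite axiomatization]\label{thm:nfa}
Whatever the number of agents, no finite set of $\LC$-formulas, added to the tautologies, generates exactly the theorems of $\Lambda_C$ under Modus Ponens, Substitution and Necessitation.
\end{theorem}

\begin{theorem}[Complexity]\label{thm:nexp}
For each fixed $Ags$, satisfiability in smooth (equivalently, in finite) \emph{kiobt}-models is NEXPTIME-complete, both for $\LR$ and for $\LC$.
\end{theorem}

\section{Conclusion}

Completeness for IEAUST does not require a second value function. For obligations, $(ConSO)$ is all that a shared value function adds. For compliance, it adds strictness and an infinite family of domination laws.

These results continue a line of work on Horty's dominance ought \cite{horty}. Murakami \cite{murakami} axiomatized the objective ought and showed that two utilities suffice for it. Van Berkel and Lyon \cite{bl} turn relational deontic stit models into utilitarian ones, and my proof has the same overall plan. Ram\'irez Abarca and Broersen axiomatized the two oughts with separate value functions \cite{ab19}, and they developed the topological account of intention \cite{ab22}. Games with a common payoff in $\{0,1\}$, and constants for undominated actions, are used by Tamminga, Duijf and Van De Putte \cite{tdv}. The idea of removing chance by copying actions is from \cite{vtd}. What is new here is the realization of both kinds of optimality by one function, and the identification of the laws that this imposes.

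The construction copies actions freely, so it does not address models with a fixed bound on the number of actions. That case, and languages with temporal or group operators, are natural next steps.

\appendix
\section{Metalogic Results}\label{app}

I drop the subscript $\alpha$ when the agent is fixed.

\subsection{Soundness}

Let $c$ be the column of an action $L$. At each moment $m'$ of the information set, $[L]^{m'}_\alpha$ is the part of $c$ at $m'$, which is a non-empty union of actions. So $\preceq_s$ is in effect a relation between the columns of an information set:
\begin{equation}\label{eq:col}
c\preceq_s c'\ \text{ iff, at each moment of the set, every action in $c$ is $\preceq$ every action in $c'$.}
\end{equation}
Every action meets every state, so $\preceq$ is transitive, and hence so is $\preceq_s$. An action is subjectively optimal iff its column is \emph{maximal}, that is, $\prec_s$-below no column.

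\begin{lemma}\label{lem:key}
Let $c,c'$ be columns of one information set in a \emph{kiobt}-model.
\begin{enumerate}
\item[(a)] If $c\preceq_s c'$ and $c$ contains an optimal action at $m$, then all actions of $c'$ at $m$ are optimal.
\item[(b)] If $c\prec_s c'$, then $c$ contains a non-optimal action.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $L$ be an optimal action of $c$ at $m$, and let $L'$ be an action of $c'$ at $m$. Then $L\preceq L'$. If $L'\prec L''$, transitivity gives $L\prec L''$, which is impossible.

(b) Since $c'\not\preceq_s c$, at some moment there are $L$ in $c$ and $L'$ in $c'$ with $L'\not\preceq L$. Also $L\preceq L'$, so $L\prec L'$.
\end{proof}

\begin{proposition}\label{prop:sound}
$\Lambda_C$, and hence $\Lambda_R$, is sound for smooth models.
\end{proposition}

\begin{proof}
The schemata involving only $\Box$, $[\alpha]$ and $K_\alpha$ follow directly from the frame conditions. Both $K_\alpha\Box$ and $\Box K_\alpha$ quantify over the information set. The supersets of non-empty open sets form a proper filter on that set, and the filter depends only on the set. This gives the schemata for $I_\alpha$.

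The operator $\odot_\alpha$ quantifies over the union of the optimal actions at the moment. The operator $\os_\alpha$ quantifies over the union of the maximal columns of the information set. Both unions are non-empty by smoothness. This gives all the remaining schemata except $(Str)$, $(ConSO)$ and $(Dom_n)$. The rules clearly preserve validity.

Schema $(Str)$ follows from Lemma~\ref{lem:key}(b). For $(ConSO)$, take an optimal action at $m$. Its column is maximal or lies below a maximal column. By Lemma~\ref{lem:key}(a), some optimal action at $m$ therefore lies in a maximal column, so the two unions meet.

For $(Dom_n)$, let $\theta$ hold at an index at $m$ in column $c$. If $c$ is maximal, that index satisfies $\so\wedge\theta$. Otherwise take a maximal $c'$ with $c\prec_s c'$. For each $i$, the column $c$ has an optimal action at a moment where $\Box\varphi_i$ holds, and by Lemma~\ref{lem:key}(a) so has $c'$. At every moment of the information set where $\Box\psi$ holds, the actions of $c$ are optimal, and hence so are those of $c'$. Thus any index of $c'$ at $m$ satisfies $\so\wedge\theta$.
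\end{proof}

\subsection{Completeness}

The proof passes through relational models in which optimality is primitive. I first obtain such models from consistent sets, then make them finite, and finally represent them by games.

\begin{definition}[Kripke models]
A \emph{Kripke model} has a non-empty set $W$, a partition of $W$ into \emph{rows}, and a valuation. For each $\alpha$ it has partitions of $W$ into \emph{$\alpha$-actions} and into \emph{$\alpha$-columns}, and sets $O_\alpha,S_\alpha,N_\alpha\subseteq W$. The following must hold.
\begin{enumerate}
\item[(K1)] Each $\alpha$-action lies within one row and one $\alpha$-column.
\item[(K2)] Any selection of one action per agent within a row has non-empty intersection.
\item[(K3)] Two rows that meet a common $\alpha$-column meet the same $\alpha$-columns. The union of the rows meeting a given $\alpha$-column is called an \emph{$\alpha$-information set}.
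\item[(K4)] $O_\alpha$ is a union of $\alpha$-actions, and $S_\alpha$ is a union of $\alpha$-columns. Every row meets $O_\alpha\cap S_\alpha$, and every $\alpha$-information set meets $N_\alpha$.
\end{enumerate}
Let $w$ have row $r$, $\alpha$-action $a$, $\alpha$-column $c$ and $\alpha$-information set $\Pi$. At $w$, the operators $\Box$, $[\alpha]$, $K_\alpha$, $I_\alpha$, $\odot_\alpha$, $\os_\alpha$ quantify universally over the respective \emph{ranges}
\[
r,\quad a,\quad c,\quad \Pi\cap N_\alpha,\quad r\cap O_\alpha,\quad \Pi\cap S_\alpha .
\]
The constants $\oo_\alpha$ and $\so_\alpha$ hold exactly on $O_\alpha$ and $S_\alpha$.
\end{definition}

\begin{definition}[Coherence]
For $\alpha$-columns $c,c'$ of one information set, write $c\sqsubseteq c'$ if, for every row $r$ of that set,
\[
r\cap c\cap O_\alpha\neq\emptyset\ \Rightarrow\ r\cap c'\cap O_\alpha\neq\emptyset,
\qquad\text{and}\qquad
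r\cap c\subseteq O_\alpha\ \Rightarrow\ r\cap c'\subseteq O_\alpha .
\]
A Kripke model is \emph{coherent} if, for every $\alpha$ and every $\alpha$-column $c$,
\begin{enumerate}
\item[(C1)] $c\subseteq O_\alpha$ implies $c\subseteq S_\alpha$;
\item[(C2)] there is an $\alpha$-column $f(c)\subseteq S_\alpha$ with $c\sqsubseteq f(c)$.
\end{enumerate}
In a coherent model I fix such a function $f$ for each agent, with $f(c)=c$ whenever $c\subseteq S_\alpha$.
\end{definition}

\begin{proposition}[Canonical models]\label{prop:can}
Every $\Lambda_R$-consistent set is satisfiable in a Kripke model. Every $\Lambda_C$-consistent set is satisfiable in a coherent Kripke model.
\end{proposition}

\begin{proof}
Let $W$ consist of the maximal consistent sets of the system in question. For each operator $\Delta$, let
$R_\Delta(w)=\{v:\varphi\in v\text{ whenever }\Delta\varphi\in w\}$.
All operators are normal, so $\Delta\varphi\in w$ iff $\varphi$ belongs to every member of $R_\Delta(w)$ \cite[Ch.~4]{brv}. The relations for $\Box$, $[\alpha]$ and $K_\alpha$ are equivalences. Take their classes as rows, actions and columns, and use the canonical valuation.

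Schemata $(SET)$ and $(OAC)$ give (K1). Given worlds $w_\alpha$ in the row of $w$, the set
$\{\varphi:\Box\varphi\in w\}\cup\bigcup_\alpha\{\varphi:[\alpha]\varphi\in w_\alpha\}$
is consistent by $(IA)$, which gives (K2). Schema (\textit{Unif-H}) is the Church--Rosser axiom, a Sahlqvist and hence canonical formula. So if $v$ is in the row of $w$ and $u$ is in the column of $w$, then the column of $v$ meets the row of $u$. This is (K3). It follows that $K_\alpha\Box\varphi\in w$ iff $\varphi$ belongs to all members of the information set of $w$, and likewise for $\Box K_\alpha\varphi$.

By $(A2)$, $(A3)$, $(A4)$ and $(Oic)$ respectively, $R_{\odot_\alpha}(w)$ lies in the row of $w$, depends only on that row, is a union of $\alpha$-actions, and is non-empty. By $(SuN)$, $(s.Cl)$, $(A6)$ and $(s.Oic)$, $R_{\os_\alpha}(w)$ lies in the information set of $w$, depends only on that set, is a union of $\alpha$-columns, and is non-empty. By $(InN)$, $(KI)$ and $\mathbf D$, $R_{I_\alpha}(w)$ lies in the information set, depends only on it, and is non-empty. Let $O_\alpha$, $S_\alpha$ and $N_\alpha$ be the unions over $w$ of these three sets. Then the range of each $\Delta$ at $w$ is $R_\Delta(w)$.

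For (K4), it remains to show that $\{\varphi:\os_\alpha\varphi\in w\}\cup\{\psi:\odot_\alpha\psi\in w\}$ is consistent. If it were not, normality would give $\os_\alpha\varphi\in w$ and $\odot_\alpha\neg\varphi\in w$ for some $\varphi$, contrary to $(ConSO)$.

In the case of $\Lambda_C$, (\textit{DfO}) shows that $R_{\odot_\alpha}(w)$ consists of the members of the row that contain $\oo_\alpha$. So $O_\alpha=\{w:\oo_\alpha\in w\}$. Similarly, (\textit{DfS}) gives $S_\alpha=\{w:\so_\alpha\in w\}$. For both systems, induction now shows that a formula holds at $w$ iff it belongs to $w$.

It remains to prove coherence for $\Lambda_C$. Condition (C1) follows from $(Str)$. For (C2), let $B_r$ be the set of formulas $\Box\varphi$ true in a row $r$. This set is closed under conjunction up to equivalence, and a world lies in $r$ iff it includes $B_r$. Let $w$ be a world with column $c$. By compactness, a formula $\chi$ holds somewhere in $r\cap c$ iff $\hat K(\chi\wedge\Box\varphi)\in w$ for all $\Box\varphi\in B_r$. Taking $\chi=\oo$ and $\chi=\neg\oo$ gives
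\begin{equation}\label{eq:can}
\begin{aligned}
r\cap c\cap O\ne\emptyset&\iff\hat K(\oo\wedge\Box\varphi)\in w\text{ for all }\Box\varphi\in B_r,\\
r\cap c\subseteq O&\iff K(\Box\psi\to\oo)\in w\text{ for some }\Box\psi\in B_r.
\end{aligned}
\end{equation}
Let $\Theta$ consist of all members of $w$ of the forms $\hat K(\oo\wedge\Box\varphi)$ and $K(\Box\psi\to\oo)$. A finite conjunction $\bigwedge_jK(\Box\psi_j\to\oo)$ is provably equivalent to $K(\Box\psi\to\oo)$ with $\psi=\bigvee_j\Box\psi_j$, the empty disjunction being $\bot$. So the schemata $(Dom_n)$ give $\Diamond(\so\wedge\bigwedge\Theta_0)\in w$ for every finite $\Theta_0\subseteq\Theta$. By compactness, some $w'$ in the row of $w$ includes $\{\so\}\cup\Theta$. Its column $c'$ lies in $S$. Applying \eqref{eq:can} to $w$ and to $w'$ gives $c\sqsubseteq c'$.
\end{proof}

The next lemma explains why $\LR$ does not detect coherence. The optimal actions of a column can be spread over copies of that column, one row per copy.

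\begin{lemma}[Dilution]\label{lem:dil}
For every Kripke model there is a coherent Kripke model that satisfies the same sets of $\LR$-formulas and in which no $\alpha$-column is contained in $O_\alpha$, for any $\alpha$. It is finite if the given model is.
\end{lemma}

\begin{proof}
The new worlds are the tuples $(w,(q_\alpha,b_\alpha)_{\alpha\in Ags})$, where $q_\alpha$ is a row of the $\alpha$-information set of $w$ and $b_\alpha\in\{0,1\}$. The value $b_\alpha=1$ is allowed only if $w\in q_\alpha\cap O_\alpha$. Two tuples share a row iff their first entries do. They share an $\alpha$-action iff their first entries do and they have the same $(q_\alpha,b_\alpha)$. They share an $\alpha$-column iff their first entries do and they have the same $q_\alpha$. The new $O_\alpha$ is defined by $b_\alpha=1$. The sets $S_\alpha$, $N_\alpha$ and the valuation are inherited from the first entry.

Condition (K1) is clear. Whether a pair $(q_\alpha,b_\alpha)$ is allowed depends only on the $\alpha$-action of $w$, so (K2) is inherited. The value $b_\alpha=0$ is always allowed, so a new column $(c,q)$ meets the copy of every row that $c$ meets. This gives (K3). Every $w\in O_\alpha$ has a copy with $b_\alpha=1$, and (K4) follows. By the same observations, the first projection maps the range of each operator at a tuple onto its range at the first entry. Hence this surjection preserves the truth values of $\LR$-formulas.

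Every new column has a world outside $O_\alpha$ in each row that it meets. So (C1) and the second implication in the definition of $\sqsubseteq$ hold vacuously. The column $(c,q)$ can meet $O_\alpha$ only in row $q$. By (K4), choose $c'\subseteq S_\alpha$ with $q\cap c'\cap O_\alpha\ne\emptyset$. Then $(c,q)\sqsubseteq(c',q)$, which proves (C2).
\end{proof}

Merging columns can destroy (C2). The following filtration avoids this by merging the pairs $(c,f(c))$.

\begin{lemma}[Small models]\label{lem:small}
If $\varphi\in\LC$ is satisfiable in a coherent Kripke model, then it is satisfiable in one with at most $2^{C|\varphi|^2}$ worlds, where $C$ depends only on $Ags$.
\end{lemma}

\begin{proof}
Use auxiliary constants $\nn_\alpha$, true exactly on $N_\alpha$. In every Kripke model, $\odot_\alpha\psi$, $\os_\alpha\psi$ and $I_\alpha\psi$ are equivalent to
\[
\Box(\oo_\alpha\to\psi),\qquad K_\alpha\Box(\so_\alpha\to\psi),\qquad K_\alpha\Box(\nn_\alpha\to\psi).
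\]
Rewrite $\varphi$ accordingly. Let $\Sigma$ consist of the subformulas of the result and all the constants, so that $|\Sigma|=O(|\varphi|)$. Let $tp(w)$ be the set of members of $\Sigma$ true at $w$.

\emph{Step 1: small rows and few columns.} For an $\alpha$-action $a$, let $\lambda(a)$ be the set of formulas in $\Sigma$ of the form $[\alpha]\psi$ or $\oo_\alpha$ that hold on $a$. For an $\alpha$-column $c$, let $\kappa(c)$ be the set of those of the form $K_\alpha\psi$ or $\so_\alpha$ that hold on $c$. Define labels for each agent as follows.
\begin{itemize}
\item A \emph{column label} is a tuple $x=(\Pi,\kappa_0,\kappa_1,j)$, with $\Pi$ an information set and $j\in\{0,1\}$, such that some column $c$ of $\Pi$ has $\kappa(c)=\kappa_0$ and $\kappa(f(c))=\kappa_1$. If $j=0$, the label \emph{covers} all such $c$. If $j=1$, it covers their images $f(c)$.
\item An \emph{action label} is a tuple $y=(r,x,\lambda_0)$ such that some action $a$ in row $r$, lying in a column covered by $x$, has $\lambda(a)=\lambda_0$. It \emph{covers} all such $a$.
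\end{itemize}
Every column and every action is covered by some label.

The new worlds are the tuples $(tp(w),(y_\alpha)_\alpha)$ in which each $y_\alpha$ covers the $\alpha$-action of $w$. Say that such a tuple \emph{comes from} $w$. Its row is given by the common first entry of the $y_\alpha$, its $\alpha$-action by $y_\alpha$, and its $\alpha$-column by the column label in $y_\alpha$. The variables and the constants are interpreted according to $tp(w)$.

Each world of a new row comes from a member of the old row, and each such member gives rise to a world of the new row. The same two statements hold for a new action, or a new column, and the members of the old actions, or columns, that it covers. The covered actions agree on $\lambda$, and the covered columns agree on $\kappa$. Induction therefore shows that $\psi\in\Sigma$ holds at a tuple iff $\psi$ belongs to its first entry.

Conditions (K1) and (K4) follow from these facts. For (K2), choose a covered action for each given label and take $w$ in their intersection. For (K3), the new column $(\Pi,\kappa_0,\kappa_1,j)$ meets exactly the rows of $\Pi$. If a new column lies in $O$, then so do the columns that it covers, and (C1) follows.

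For (C2), note that a new column meets $O$ in row $r$ iff some covered column does. Its part in row $r$ lies in $O$ iff this holds for all covered columns. Since $c\sqsubseteq f(c)$ for every $c$, we get $(\Pi,\kappa_0,\kappa_1,0)\sqsubseteq(\Pi,\kappa_0,\kappa_1,1)$, and the latter column lies in $S$.

So the new model is coherent. Each row has $2^{O(|\varphi|)}$ worlds, and each information set has $2^{O(|\varphi|)}$ columns.

\emph{Step 2: few rows.} Work in the model from Step 1. For each $\alpha$-information set $\Pi$, choose a set $X_{\alpha,\Pi}$ of $2^{O(|\varphi|)}$ of its rows with two properties. Some chosen row meets $N_\alpha$. Also, if $\psi\in\Sigma$ fails somewhere in a column $c$ of $\Pi$, then it fails somewhere in $r\cap c$ for a chosen row $r$.

Define \emph{depth} as follows. The constants $\so_\alpha,\nn_\alpha$ have depth $1$, and the other atoms have depth $0$. Each $K_\alpha$ adds $1$, and the other connectives take the maximum. Let $D\ge1$ be the largest depth in $\Sigma$, and let $r_0$ be a row in which $\varphi$ holds somewhere.

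A \emph{node of length $j\le D$} is a sequence $(r_0,\alpha_1,r_1,\dots,\alpha_j,r_j)$ in which consecutive agents differ and each $r_i$, for $i\geq1$, is a chosen row of the $\alpha_i$-information set of $r_{i-1}$. The final model has one row for each node. This row is a copy of the node's last row, with its actions, sets $O_\alpha$ and valuation. Let $u$ be a node that does not end in an $\alpha$-step.
\begin{itemize}
\item If $u$ has length less than $D$, then $u$ and its extensions by one $\alpha$-step form an $\alpha$-information set. Its columns, $S_\alpha$ and $N_\alpha$ are inherited.
\item If $u$ has length $D$, its row is an $\alpha$-information set with a single column, contained in $S_\alpha$ and in $N_\alpha$.
\end{itemize}
Each node lies in exactly one $\alpha$-information set, and (K1)--(K4) hold. Sets of the second kind satisfy (C1) and (C2) trivially. In sets of the first kind, (C1) holds because $\oo_\alpha\in\Sigma$, and (C2) holds because $\sqsubseteq$ survives the deletion and duplication of rows.

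By induction, a formula of $\Sigma$ of depth at most $D-j$ keeps its truth values in the row of a node of length $j$. For $\so_\alpha$, $\nn_\alpha$ and $K_\alpha\psi$ we have $j<D$, so the node's $\alpha$-information set is of the first kind. Its nodes have length at most $j+1$, so the induction hypothesis applies to $\psi$, and the chosen rows supply a counterexample whenever $K_\alpha\psi$ was false. The other cases concern a single row. Hence $\varphi$ is satisfied at the root. As $D=O(|\varphi|)$, there are $2^{O(|\varphi|^2)}$ worlds.
\end{proof}

I now turn to the central construction.

\begin{proposition}[Representation by one value function]\label{prop:rep}
Let $\mathcal K$ be a coherent Kripke model. There are a smooth game model, finite if $\mathcal K$ is finite, and a map $\rho$ from its plays onto $W$ with the following property: for each play $h$ at a situation $m$, the index $\langle m,h\rangle$ and the world $\rho(h)$ satisfy the same $\LC$-formulas.

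If $|Ags|\ge2$, the game model is binary and deterministic. If $|Ags|=1$, its values lie in $\{0,1,2\}$, and it is binary provided that no column of $\mathcal K$ is contained in $O$.
\end{proposition}

\begin{proof}
Let $Z$ be an abelian group with $|Z|=|W|$, and let $G=\mathbb Z_2\times Z$.

\emph{Step 1: enumerating the cells.} Fix an agent. For each row $r$ and each column $c$ meeting it, choose a map $e_{r,c}$ from $G$ onto the actions contained in $r\cap c$, such that for all $z\in Z$,
\begin{equation}\label{eq:e}
e_{r,c}(1,z)\subseteq O\iff r\cap c\cap O\neq\emptyset,
\qquad
e_{r,c}(0,z)\subseteq O\iff r\cap c\subseteq O .
\end{equation}
If $r\cap c$ has actions both inside and outside $O$, map $\{1\}\times Z$ onto the former and $\{0\}\times Z$ onto the latter. Otherwise any surjection will do. Since $c\sqsubseteq f(c)$, we obtain
\begin{equation}\label{eq:mono}
e_{r,c}(g)\subseteq O\ \Rightarrow\ e_{r,f(c)}(g)\subseteq O\qquad\text{for all }g\in G.
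\end{equation}

\emph{Step 2: situations and moves.} The situations are the triples $m=(r,g,\pi)$, where $r$ is a row, $g\in G$, and $\pi$ is any pair consisting of a column of some agent and an element of $G$. Two situations share an $\alpha$-block iff their rows lie in one $\alpha$-information set $\Pi$. The moves of $\alpha$ in this block are the tuples
\[
t=(d,c,\gamma,x,y),\quad\text{with $d$ an $\alpha$-column of $\Pi$,}\quad c\in\{d,f(d)\},\quad\gamma\in G,\quad x\in\mathbb Z_5,\quad y\in Z .
\]
At $m=(r,g,\pi)$, this move \emph{represents} the action $a_m(t)=e_{r,c}(g+\gamma)$. Its \emph{level} and \emph{flag} at $m$ are
\[
\lev_m(t)=\begin{cases}2&\text{if }a_m(t)\subseteq O_\alpha,\\ 1&\text{if }a_m(t)\not\subseteq O_\alpha\text{ and }c\subseteq S_\alpha,\\ 0&\text{otherwise,}\end{cases}
\qquad
\flag_m(t)=\begin{cases}x+1&\text{if }\pi=(d,\gamma),\\ x&\text{otherwise.}\end{cases}
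\]
Every $\alpha$-action in $r$ is represented at $m$, with any prescribed flag and any $y$. Indeed, take $d=c$ to be its column and then choose $\gamma$ and $x$. Moreover, as $m$ ranges over the block, $a_m(t)$ ranges over all the actions in $c$.

Call $t$ \emph{good} if $c\subseteq S_\alpha$, or equivalently if $c=f(d)$. Put $t^+=(d,f(d),\gamma,x,y)$, which is good and always has the same flag as $t$. If $t$ is not good, then $c=d$, and
\begin{equation}\label{eq:plus}
\text{at each $m$, either }\ \lev_m(t)=\lev_m(t^+)=2\ \text{ or }\ \lev_m(t)=0<\lev_m(t^+).
\end{equation}
This follows from \eqref{eq:mono}. The second alternative occurs at some $m$, because $d\not\subseteq O_\alpha$ by (C1).

\emph{Step 3: the map $\rho$.} For each non-empty $Q\subseteq W$, fix a surjection $E_Q:Z\to Q$. For a play at $m$ with moves $(t_\alpha)_\alpha$, let $Q=\bigcap_\alpha a_m(t_\alpha)$, which is non-empty by (K2).
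\begin{itemize}
\item If $|Ags|\ge2$, there is one chance move. The map $\rho$ sends the play to $E_Q(\sum_\alpha y_\alpha)$, where $y_\alpha$ is the last entry of $t_\alpha$.
\item If $|Ags|=1$, the chance moves are the pairs $(z,b)\in Z\times\{0,1\}$. The map $\rho$ sends the play to $E_Q(z)$.
\end{itemize}
In both cases $\rho$ maps the plays at $m$ in which $\alpha$ plays $t$ \emph{onto} $a_m(t)$. With one agent this is clear. With more, given $w\in a_m(t)$, let each other agent represent her action at $w$, and adjust the entry $y$ of one of them.

By Step 2, $\rho$ therefore maps each situation onto a row, each column of the game onto a column of $\mathcal K$, and each information set onto an information set. Here and below, terminal moments are ignored. Pull the valuation back along $\rho$. Give each $\alpha$-information set $P$ of the game the topology $\{\emptyset,\,P\cap\rho^{-1}(N_\alpha),\,P\}$. The middle set is non-empty by (K4).

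It remains to define $\Val$ so that
\begin{itemize}
\item[$(\ast)$] the model is smooth, the optimal moves at $m$ are those of level $2$, and the subjectively optimal moves are the good ones.
\end{itemize}
Once $(\ast)$ holds, $\rho$ preserves the constants and maps the range of each operator onto its range in $\mathcal K$. The claim about formulas then follows by induction.

\emph{Step 4: values for two or more agents.} In $\mathbb Z_5$, let
\[
A_0=\emptyset,\qquad A_1=\{0,1\},\qquad A_2=\{0,1,3\}.
\]
A play at $m$ with moves $(t_\alpha)_\alpha$ has value $1$ if
\[
\sum_\alpha\flag_m(t_\alpha)\in A_\ell,\qquad\text{where }\ell=\min_\alpha\lev_m(t_\alpha),
\]
and value $0$ otherwise. I claim that, for moves $t,t'$ of one agent at $m$:
\begin{enumerate}
\item[(i)] if their flags are equal, then $t\preceq t'$ iff $\lev_m(t)\le\lev_m(t')$;
\item[(ii)] if $\lev_m(t)\ge1$ and $t\preceq t'$, then their flags are equal.
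\end{enumerate}
A move and a state determine a single play, and $A_0\subsetneq A_1\subsetneq A_2$. This gives the `if' direction of (i).

Now suppose $t\preceq t'$. By (K4) and Step 2, every other agent has level-$2$ moves with every flag. So for each $\sigma\in\mathbb Z_5$ there is a state against which any move $u$ gets value $1$ iff $\flag_m(u)+\sigma\in A_{\lev_m(u)}$. It follows that
\[
A_{\lev_m(t)}+\delta\subseteq A_{\lev_m(t')},\qquad\text{where }\delta=\flag_m(t')-\flag_m(t).
\]
For $\delta=0$, this gives the rest of (i). If $\lev_m(t)\ge1$, it gives $\{\delta,\delta+1\}\subseteq\{0,1,3\}$, which forces $\delta=0$. This proves (ii).

By (i) and (ii), moves of level $2$ are optimal. Every other move is strictly below a level-$2$ move with the same flag. By \eqref{eq:col}, \eqref{eq:plus} and (i), every move $t$ that is not good satisfies $t\prec_s t^+$.

For $(\ast)$, it remains to show that a good move $t=(d,f(d),\gamma,x,y)$ is subjectively optimal. Suppose $t\preceq_s t'$, where $t'=(d',c',\gamma',x',y')$. The level of $t$ is always at least $1$, so by (ii) the two flags agree throughout the block. If $(d,\gamma)\ne(d',\gamma')$, then a situation with $\pi=(d,\gamma)$ gives $x+1=x'$, and one with $\pi=(d',\gamma')$ gives $x=x'+1$. These equations are incompatible in $\mathbb Z_5$. Hence $d=d'$, $\gamma=\gamma'$ and $x=x'$. So $(t')^+$ has the same level and flag as $t$ everywhere, and $t'\preceq_s(t')^+\preceq_s t$. Thus $t\not\prec_s t'$.

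\emph{Step 5: values for one agent.} Call $t=(d,c,\gamma,x,y)$ \emph{wide} at $m=(r,g,\pi)$ if
\[
c\subseteq O,\qquad g+\gamma\in\{0\}\times Z,\qquad\text{and}\qquad \big(c=d\ \text{ or }\ r\cap d\not\subseteq O\big).
\]
A wide move has level $2$. Use the chance bit $b$ to give the plays of $t$ at $m$ exactly the following set of values:
\[
\begin{array}{c|c|c|c}
\text{level }0&\text{level }1&\text{level $2$, not wide}&\text{wide}\\\hline
\{0\}&\{0,1\}&\{1\}&\{0,2\}
\end{array}
\]
The value $2$ is not used unless some column is contained in $O$. With one agent, $t\preceq t'$ means that the greatest value of $t$ is at most the least value of $t'$.

At each $m$, some move has value set $\{1\}$. To find one, take $d=c$ meeting $O$ in $r$, choose $\gamma$ with $g+\gamma\in\{1\}\times Z$, and apply \eqref{eq:e}. This move strictly dominates all moves of level $0$ or $1$. The table shows that no move of level $2$ is strictly dominated.

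Suppose $t$ is not good. Where its level is $0$, it is strictly below $t^+$. Where its level is $2$, I claim that neither $t$ nor $t^+$ is wide. For $t$, this holds because $d\not\subseteq O$. For $t^+$, we have $f(d)\ne d$, and if $g+\gamma\in\{0\}\times Z$ then \eqref{eq:e} gives $r\cap d\subseteq O$. So both moves have value set $\{1\}$ there. By \eqref{eq:plus}, $t\prec_s t^+$.

Finally, a good move has a value of at least $1$ at every situation of its block. On the other hand, every move $t'=(d',c',\gamma',x',y')$ has the value $0$ at some situation. If $c'\not\subseteq O$, this is because its level is somewhere below $2$. If $c'\subseteq O$, it is because $t'$ is wide somewhere: either $c'=d'$, or $d'\not\subseteq S$, in which case (C1) gives a row $r$ with $r\cap d'\not\subseteq O$. Hence a good move is $\preceq_s$-below no move, and $(\ast)$ holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:R}]
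Soundness is Proposition~\ref{prop:sound}. For a consistent set, apply Proposition~\ref{prop:can}, Lemma~\ref{lem:dil} and Proposition~\ref{prop:rep} in turn. After dilution no $\alpha$-column lies in $O_\alpha$, so the game is binary for every number of agents.

For a finite set, take its conjunction. Apply Proposition~\ref{prop:can} and Lemma~\ref{lem:dil} to get a coherent model, and Lemma~\ref{lem:small} to make it finite. Then apply Lemma~\ref{lem:dil} again, followed by Proposition~\ref{prop:rep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
Soundness is Proposition~\ref{prop:sound}. The required models come from Propositions~\ref{prop:can} and~\ref{prop:rep}, with Lemma~\ref{lem:small} between them for finite sets. It remains to show that one agent needs three values. Consider
\[
\chi=\so\wedge K\neg\oo\wedge\Diamond K\oo .
\]
Take one row with two worlds, each forming its own action and column. Let $S=N=W$, and let $O$ contain one of the worlds. This model is coherent and satisfies $\chi$ at the other world. By Propositions~\ref{prop:rep} and~\ref{prop:sound}, $\chi$ is consistent.

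Suppose $\chi$ holds in a smooth one-agent model with at most two values, which we may take to lie in $\{0,1\}$. Then some information set has a maximal column $c$ with no optimal action, and a column $c'$ with only optimal actions. Consider any moment of that set. If some action there has only the value $1$, it strictly dominates every action with a value $0$, so the actions of $c'$ there have only the value $1$. Otherwise every action there has a value $0$, so the actions of $c$, being dominated, have only the value $0$.

In both cases the actions of $c$ are $\preceq$ those of $c'$. Hence $c\preceq_s c'$. Lemma~\ref{lem:key}(a) rules out $c'\preceq_s c$, so $c$ is not maximal. This is a contradiction.
\end{proof}

\subsection{No Finite Axiomatization}

\begin{proof}[Proof of Theorem~\ref{thm:nfa}]
Fix $\alpha$. For $n\ge2$, let $\mathcal F_n$ be the following Kripke model without a valuation. Its worlds are the triples
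\[
(i,j,b)\in\{1,\dots,n\}\times\{0,\dots,n\}\times\{0,1\},\quad\text{except those of the form }(i,i,1).
\]
The row of such a world is $i$, and its $\alpha$-column is $j$. The $\alpha$-actions are singletons. The set $O_\alpha$ is given by $b=1$, the set $S_\alpha$ by $j\ge1$, and $N_\alpha=W$. For every other agent $\beta$, the actions and the columns are the rows, and $O_\beta=S_\beta=N_\beta=W$. Conditions (K1)--(K4) hold.

Make $p_i$ true exactly in row $i$, and take the instance of $(Dom_n)$ with $\psi=\bot$ and $\varphi_i=p_i$. Its antecedent $\theta$ holds in column $0$. It fails in each column $j\ge1$, since that column misses $O_\alpha$ in row $j$. So $(Dom_n)$ is not valid on $\mathcal F_n$.

I claim that each theorem $\varphi$ of $\Lambda_C$ is valid on $\mathcal F_n$ for all sufficiently large $n$. Rewrite $\varphi$ and define $\Sigma$ as in Lemma~\ref{lem:small}. Let $n>2^{|\Sigma|}$, and fix any valuation. There are two rows $i\ne k$ such that the same members of $\Sigma$ hold throughout row $i$ as throughout row $k$. Add the missing world $u=(i,i,1)$, extending the structure by the rules above. Give $u$ the valuation of $u'=(k,i,1)$.

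By induction on $\psi\in\Sigma$, the old worlds keep their truth values for $\psi$, and $u$ has the truth value of $u'$. Atoms and Boolean cases are immediate, and $[\alpha]\psi$ is equivalent to $\psi$. For $K_\alpha\psi$, note that $u$ joins the column of $u'$. For $\Box\psi$, suppose that $\psi$ held throughout row $i$. Then it held throughout row $k$, so it holds at $u'$ and at $u$. Thus $\Box\psi$ keeps its value in row $i$, which is also its value in row $k$. For $\beta\ne\alpha$, the operators $[\beta]$ and $K_\beta$ coincide with $\Box$.

The enlarged model is coherent. Every $\alpha$-column has a world outside $O_\alpha$ in every row, and column $i$ now meets $O_\alpha$ in every row. So column $0$ is $\sqsubseteq$ column $i$, and the other conditions are trivial. By Propositions~\ref{prop:rep} and~\ref{prop:sound}, $\varphi$ holds everywhere in the enlarged model. Hence it held everywhere before $u$ was added, which proves the claim.

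Any finite set of theorems is therefore valid on some $\mathcal F_n$. The tautologies are valid on $\mathcal F_n$, and the three rules preserve validity on it. So that set does not generate $(Dom_n)$.
\end{proof}

\subsection{Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:nexp}]
By Propositions~\ref{prop:sound}, \ref{prop:can} and~\ref{prop:rep} and Lemma~\ref{lem:small}, the following are equivalent for $\varphi\in\LC$: it has a smooth model; it has a coherent Kripke model with at most $2^{C|\varphi|^2}$ worlds; it has a finite \emph{kiobt}-model. Guess a Kripke model of that size. Conditions (K1)--(K4), coherence and the truth of $\varphi$ can be checked in time polynomial in its size and in $|\varphi|$. This gives the upper bound.

For the lower bound, let $\mathbf{S5}^2$ be the bimodal logic of products $X\times Y$, with one modality quantifying over each coordinate. I use two known facts. This logic is also the logic of frames with two commuting equivalence relations \cite{gkwz}. Its satisfiability problem is NEXPTIME-hard \cite{marx}.

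Read its modalities as $\Box$ and $K_\alpha$. In a \emph{kiobt}-model, the relations for these operators are commuting equivalences. So a formula of this fragment that has a smooth model is $\mathbf{S5}^2$-satisfiable.

Conversely, given a model on $X\times Y$, take the sets $\{x\}\times Y$ as rows, the sets $X\times\{y\}$ as $\alpha$-columns, and singletons as $\alpha$-actions. For other agents, take the rows as both actions and columns. Put $O_\beta=S_\beta=N_\beta=X\times Y$ for all $\beta\in Ags$. This Kripke model is coherent, so Proposition~\ref{prop:rep} gives a smooth model of the formula. Hence satisfiability is NEXPTIME-hard already for $\LR$.
\end{proof}

\end{document}
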